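# Multi-Dimensional Analytical Queries under Local Differential Privacy: Tight Bounds for One Round and the Gain from a Second

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-dimensional analytical (MDA) query aggregates a public measure under range constraints on $k$ of $d$ sensitive dimensions, each with $m=2^L$ values. Under $\epsilon$-local differential privacy (LDP), Wang et al. (SIGMOD 2019) answer such queries for $n$ users with squared error $O(nL^{d+k}/\epsilon^2)$ when $\epsilon$ is small and the measure is bounded. Factorization mechanisms lower the exponent to $2k$. We show that the optimal one-round error for COUNT queries is, up to a factor $2^{O(k)}$,

$$\min\left\{n^2,\ \frac{n}{\min(1,\epsilon^2)}\binom dk\left(\frac{L}{\ln(1+e^{\epsilon/k}/L)}\right)^k\right\},$$

whenever $n\ge n_0$ and $\epsilon\le c_0dL$ for absolute constants $n_0,c_0$. We then go below this limit with a second round. For fixed $k$, $\epsilon\ge1$ and $n\ge(dL)^{2k+7}$, an unbiased two-round protocol has error $O(n(1+d^k\epsilon^{-k}+d^kL^{2k}e^{-\epsilon}))$. If also $n\ge(2d)^{10k}$ and $n\ge m^{\Omega(1)}$, this is optimal for any number of rounds, up to constant factors and an additive $O(n)$.

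## 1 INTRODUCTION

Service providers often need statistics on attributes that their users do not wish to reveal. Local differential privacy (LDP) allows this without a trusted party, because every record is randomized on its owner's device. The price is accuracy, so it matters how much accuracy a given privacy budget can buy.

**Data model and known bounds.** We use the model of Wang et al. [22]. Each of $n$ users has a public *measure* and $d$ sensitive ordinal *dimensions* with $m=2^L$ values each. A *multi-dimensional analytical (MDA) query* sums the measure under range constraints on at most $k$ dimensions ($d_q$ in [22]).

**Example 1.1.** *A ride service knows each fare and treats five other attributes as sensitive. The following query has $d=5$ and $k=2$:*

SELECT SUM(Fare) FROM $T$ WHERE Age $\in[25,34]$ AND PickupTime $\in$ [07:10, 09:25].

The main theorem of [22, Theorem 9] concerns their HIO mechanism with constant fan-out $b$. Writing $M_T^2$ for the sum of the squared measures, it bounds the expected squared error by

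$$\big(2(b-1)(\log_bm+1)\big)^{k}(\log_bm+1)^d\,M_T^2\,\frac{e^{2\epsilon}+1}{(e^\epsilon-1)^2}.\tag{1}$$

The factorization mechanism of Edmonds, Nikolov and Ullman [8] does better. With the known factorizations for boxes [13] and an optimal vector randomizer [2], its error per user is $O(d^kL^{2k}/\min(\epsilon,\epsilon^2))$ for fixed $k$. Its near-optimality is proved only for small $\epsilon$ and one round.

**Challenges.** A hierarchical mechanism has two sources of error. *Privacy noise* decays exponentially in $\epsilon$. *Sampling noise* arises because a user reports only one level of the hierarchy, and a larger budget alone does not remove it. To find the optimal error, we must decide how much of the sampling noise is unavoidable. The usual hard instances, which perturb the uniform distribution, do not show its dependence on $m$.

**Contributions.** We first determine the optimal one-round error up to $2^{O(k)}$, for $n\ge n_0$ and $\epsilon\le c_0dL$ (Theorems 3 and 4). For fixed $k$ and $n$ large, the error per user is $\Theta(d^kL^{2k}e^{-\epsilon})$ when $1\le\epsilon\le k\ln L$. At that point the exponential decay stops, and for $\epsilon=k\ln L+s$ the error is $\Theta((dL/(1+s))^k)$. The upper bound comes from tuning HIO. The main work is the lower bound, which rests on a level-$k$ inequality for Haar coefficients.

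We then show that this limit is specific to one round. For fixed $d$ and $k$, $\epsilon=2k\ln L$ and $n\ge(dL)^{2k+7}$, our two-round protocol has *constant* error per user, while every one-round protocol has error $\Omega((L/\log L)^k)$ per user (Theorem 8). For fixed $d,k$ and $\epsilon\le1$, a biased variant replaces $L^{2k}$ by $\log^{2k}n+L^3$.

Finally, further rounds do not improve on these mechanisms, up to constant factors and an additive $O(n)$, when $k$ is fixed, $n\ge m^{\Omega(1)}$ and $n\ge(2d)^{10k}\max(1,\epsilon^{-4})$ (Theorem 9).

**Organization.** Section 2 fixes the model, and Section 3 gives the building block of our mechanisms. Sections 4 and 5 treat one and two rounds. Section 6 discusses extensions and limitations, and Section 7 reviews earlier work. All proofs are in Appendices A and B.

## 2 PRELIMINARIES

### 2.1 Data and Queries

Let $[m]=\{0,\dots,m-1\}$ with $m=2^L$ and $L\ge1$, and let $1\le k\le d$. User $u$ holds $x_u\in[m]^d$ and has a public measure $w_u$. Put $M_T^2=\sum_uw_u^2$ and $\Delta=\max_u|w_u|$.

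A query is given by a box $B$ that restricts each dimension in a set $S$ to an interval. Its answer is $q=\sum_uw_u\mathbf 1_B(x_u)$. Full and empty intervals are allowed, so we may assume $|S|=k$. COUNT queries have $w_u=1$.

We write $\log$ for the binary logarithm and number bits from the most significant. The letter $C$ denotes absolute constants, and $C_k$ denotes constants that depend only on $k$. We put

$$\omega=\max(1,\epsilon^{-2}),\qquad\kappa=\frac{e^\epsilon}{(e^\epsilon-1)^2}=\Theta(\omega e^{-\epsilon}).$$

In particular, $\kappa\le\omega$ and $\kappa\le3\omega e^{-\epsilon}$.

### 2.2 Local Differential Privacy

In a *protocol*, users post messages in rounds. A message depends only on its sender's data and private coins, on earlier messages, and on public coins. The messages form the *transcript*, which we assume ranges over a finite set. The query is not known while the protocol runs. In a *one-round* protocol, which is the setting of [22], all messages are sent at once.

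**Definition 1 (LDP).** *A protocol is $\epsilon$-LDP if, for every value of the public coins, changing one $x_u$ changes the probability of each transcript by a factor of at most $e^\epsilon$.*

**Error metric.** The server computes an estimate $\hat q$ from the transcript. Its error is $\mathrm{Err}(\hat q)=\mathbf E(\hat q-q)^2$. For lower bounds, $\mathrm{Err}_k$ is the largest error of a protocol over all tables of $n$ users and all COUNT queries with at most $k$ constraints. Estimators may be biased and nonlinear.

## 3 WEIGHTED FREQUENCY ORACLE ON SAMPLED VIEWS

A *view* $v$ is a partition of the domain into *cells*, and $v(x)$ is the cell containing $x$. Each of our mechanisms is a list of views with probabilities $p_v>0$, where $\sum_vp_v\le1$. A user samples a view and reports the cell by local hashing [21]. Let $g$ be the power of two in $(e^\epsilon,2e^\epsilon]$, and let $\alpha=e^\epsilon/(e^\epsilon+g-1)$.

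> **Client side:** Encode $x_u$.
> 1. Pick view $v_u=v$ with probability $p_v$. With the remaining probability, send nothing.
> 2. Draw a 3-wise independent uniform hash function $H_u$ from the cells of $v_u$ to $[g]$.
> 3. Let $Y_u=H_u(v_u(x_u))$ with probability $\alpha$. Otherwise let $Y_u$ be uniform on the other $g-1$ values. Send $(v_u,H_u,Y_u)$.
>
> **Server side:** Query with box $B$.
> 1. Choose coefficients such that $\mathbf 1_B=\sum_v\sum_{c\in v}a_{v,c}\mathbf 1_c$.
> 2. Put $Z_{u,c}=(\mathbf 1[H_u(c)=Y_u]-1/g)/(\alpha-1/g)$ and $X_u=p_{v_u}^{-1}\sum_{c\in v_u}a_{v_u,c}Z_{u,c}$. A silent user has $X_u=0$.
> 3. Output $\hat q=\sum_uw_uX_u$.
>
> **Algorithm 1: Sampled views**

The next statement is a version of [22, Propositions 4 and 5] that keeps the two sources of error apart.

**Proposition 2 (Sampled Views).** *i) Algorithm 1 is $\epsilon$-LDP. ii) $\hat q$ is unbiased, and $\mathrm{Err}(\hat q)\le\sum_uw_u^2\,\Gamma(x_u)$, where*

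$$\Gamma(x)=\sum_v\frac1{p_v}\Big(8\kappa\sum_{c\in v}a_{v,c}^2+5a_{v,v(x)}^2\Big).$$

**Views on more than $k$ dimensions.** We will use one calculation twice. Suppose that each set $S'$ of $r\ge k$ dimensions has a view with probability $p/\binom dr$ and at most $N$ cells. Suppose also that a set $A$ is a union of cells in every view with $S'\supseteq S$. We represent $\mathbf 1_A$ by giving all these cells the coefficient $1/\binom{d-k}{r-k}$. Since $\binom dr/\binom{d-k}{r-k}=\binom dk/\binom rk$, these views contribute to $\Gamma(x)$ at most

$$\frac1p\cdot\frac{\binom dk}{\binom rk}\big(8\kappa N+5\cdot\mathbf 1_A(x)\big).\tag{2}$$

## 4 MDA IN ONE ROUND

The one-round error is governed by

$$z=\frac{e^{\epsilon/k}}{L},\qquad V=\omega\binom dk\left(\frac{L}{\ln(1+z)}\right)^k.$$

### 4.1 Tuned-Hierarchy (TH) Mechanism

TH runs Algorithm 1 with a uniformly random view from the following list.

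- **If $z\le m$,** use fan-out $b=2^{\max(1,\lfloor\log z\rfloor)}$ and height $h=\lceil L/\log b\rceil$. Level $j\in\{1,\dots,h\}$ partitions $[m]$ by the first $\min(j\log b,L)$ bits. A view consists of $k$ dimensions and one level for each of them.
- **If $z>m$,** a view consists of $r=\min(d,\lfloor\epsilon/\ln m\rfloor)$ dimensions at full resolution.

For $d=k$, this is essentially HIO with a fan-out that depends on $\epsilon$. Sampling sets of attributes is standard [4], as is reporting more attributes when $\epsilon$ is large [20].

**Theorem 3 (TH).** *i) TH is a one-round $\epsilon$-LDP protocol. ii) For $0<\epsilon\le dL$, its estimate of any query with at most $k$ constraints is unbiased, and*

$$\mathrm{Err}(\hat q)\le29\cdot16^k\,V\,M_T^2.$$

### 4.2 A Matching Lower Bound

**Theorem 4 (One-Round Lower Bound).** *For all $n\ge1$ and $\epsilon>0$, every one-round $\epsilon$-LDP protocol satisfies*

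$$\mathrm{Err}_k+n\ \ge\ C^{-k}\min\{n^2,nV\}.$$

*There are absolute constants $n_0$ and $c_0\in(0,1]$ such that the term $+n$ can be dropped when $n\ge n_0$ and $\epsilon\le c_0dL$.*

Answering zero has error at most $n^2$. In the stated range, Theorems 3 and 4 therefore give the optimal error up to $2^{O(k)}$.

In the hard instance, half of the users cluster around a random corner of the query box, spread evenly over all $L^k$ combinations of scales. The encoder does not know this corner. A report is most useful when it locates its sender near the corner, but the cluster makes such reports common, and this limits the information in each one.

### 4.3 An Inequality for Haar Coefficients

We now quantify this effect. Let $U$ be the uniform distribution on $[m]^d$. For a signed measure $P$, write $P(f)=\sum_xP(x)f(x)$.

A *Haar box* is a tuple $R=(R_1,\dots,R_d)$ in which each $R_i$ is either the symbol $*$ or a dyadic interval with at least two points. Its *order* $\mathrm{ord}(R)$ is the number of intervals. We also treat $R$ as a product set, reading $*$ as $[m]$.

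The function $\chi_R$ vanishes outside $R$. On $R$, it is the product over the intervals $R_i$ of $+1$ on the left half and $-1$ on the right half. Let $f_R$ and $D_Rf$ be the averages of $f$ and $f\chi_R$ over $R$.

**Proposition 5 (Haar Inequality).** *Let $0<\eta\le1$ and $\rho=\eta/(2-\eta)$. For every positive function $f$ and every real function $\varphi$ on $[m]^d$,*

$$\sum_R\rho^{\mathrm{ord}(R)}\,U(R)\,(D_R\varphi)^2f_R^{\,\eta-1}\ \le\ U(\varphi^2f^{\eta-1}).$$

Call $f$ *admissible* if $U(f)=1$ and $e^{-\epsilon}\le f\le e^\epsilon$. The normalized likelihood function of an LDP report is admissible.

**Corollary 6.** *For admissible $f$ and $\tau\ge1$,*

$$\sum_{\mathrm{ord}(R)=k}U(R)\frac{(D_Rf)^2}{\max(\tau,f_R)}\le\Big(2e\ln\big(1+(e^\epsilon/\tau)^{1/k}\big)\Big)^k,\tag{3}$$

$$\sum_{\mathrm{ord}(R)=k}U(R)(D_Rf)^2\le1/\kappa.\tag{4}$$

For $m=2$ and $\tau=1$, inequality (3) is a form of the level-$k$ inequality on the Boolean cube [16]. Its right side depends on neither $d$ nor $m$. Theorem 4 uses it with $\tau=L^k$.

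## 5 MDA IN TWO ROUNDS

The hard instance above depends on a cluster that the encoder cannot anticipate. A first round can spread out every such cluster, and one-dimensional information is enough to do so.

### 5.1 From Values to Ranks

Let $F_i(x)$ be the fraction of users with $x_{u,i}<x$, for $0\le x\le m$. Split the budget as $\epsilon_1=\min(\epsilon,1)/2$ and $\epsilon_2=\epsilon-\epsilon_1$.

> **Client side, round 1:** Run Algorithm 1 with budget $\epsilon_1$ and $dL$ equally likely views. View $(i,j)$, for $1\le j\le L$, partitions by the first $j$ bits of dimension $i$.
>
> **Server side:**
> 1. For $0<x<m$, compute the estimate $\hat F_i(x)$ from the dyadic decomposition of the prefix, which uses at most one cell per view. Set $\hat F_i(0)=0$ and $\hat F_i(m)=1$.
> 2. Put $\tilde F_i(x)=\min(1,\max_{x'\le x}\hat F_i(x'))$ and publish $G_i(x)=x+\lfloor m\tilde F_i(x)\rfloor$.
>
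> **Client side, round 2:**
> 1. For each $i$, privately draw a *rank* $\zeta_{u,i}$ uniformly from the integers in $[G_i(x_{u,i}),G_i(x_{u,i}+1))$.
> 2. Run Algorithm 1 on $\zeta_u\in[2m]^d$ with budget $\epsilon_2$ and the views of Section 5.2.
>
> **Algorithm 2: Rank hierarchy (RH)**

Each $G_i$ increases strictly from $0$ to $2m$. Hence $x_{u,i}\in[l,r]$ exactly when $\zeta_{u,i}\in[G_i(l),G_i(r+1))$. A query box $B$ thus becomes a box $B'$ of ranks with the same answer, even if the first round is inaccurate.

Let $\beta=\max_{i,x}|\hat F_i(x)-F_i(x)|$. Given the first round, define $\mathrm{mass}(A)=\frac1n\sum_u\Pr[\zeta_u\in A]$.

**Lemma 7 (Ranks).** *We have $\mathbf E\beta^2\le C(dL)^2\ln(2dm)/(n\epsilon_1^2)$. If $I\subseteq[2m]$ is a dyadic interval of level $j$, that is, of size $2m\cdot2^{-j}$, then $\mathrm{mass}\{\zeta:\zeta_i\in I\}\le2(2^{-j}+\beta)$ for every $i$.*

### 5.2 Rank-Hierarchy (RH) Mechanism

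Deep cells now hold few users, so sampling them rarely adds little sampling noise. Shallow cells have short descriptions, so many dimensions fit into one report. RH uses two kinds of views accordingly.

- **Coarse views.** Let $j_0=\min(L+1,\lfloor\epsilon/(2k)\rfloor)$. For $1\le j\le j_0$, put $r_j=\min(d,\lfloor\epsilon/(2j)\rfloor)\ge k$. Every set of $r_j$ dimensions has a view given by the first $j$ bits of its ranks. This view has probability $1/\big(3j(j+1)\binom d{r_j}\big)$.
- **Fine views.** Every set of $k$ dimensions, with levels $j_1,\dots,j_k\in\{1,\dots,L+1\}$, has a view given by the first $j_i$ bits of its $i$th rank. This view has probability
$$\frac1{3\binom dk}\left(\frac1{(L+1)^k}+\prod_{i=1}^k\frac1{j_i(j_i+1)}\right).$$

For small $\epsilon$ we use *truncated RH*. In round 2, users run TH on the first $\ell=\min(L+1,\lceil\log n\rceil)$ bits of their ranks. The server estimates the query for the union of the resulting grid cells that lie inside $B'$.

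**Theorem 8 (RH).** *i) RH and truncated RH are two-round $\epsilon$-LDP protocols. For every query with at most $k$ constraints, the following hold.*

*ii) If $\epsilon\ge1$ and $n\ge(dL)^{2k+7}$, then RH is unbiased and*

$$\mathrm{Err}(\hat q)\le C_k\,n\Delta^2\left(1+\frac{d^k}{\epsilon^k}+\frac{d^kL^{2k}}{e^\epsilon}\right).$$

*iii) If $\epsilon\le1$ and $n\ge2$, then truncated RH has*

$$\mathrm{Err}(\hat q)\le C_k\,\frac{n\Delta^2}{\epsilon^2}\Big(d^k\log^{2k}\min(m,n)+d^2L^2\log(dm)\Big).$$

### 5.3 The Limit of Interaction

**Theorem 9 (Interactive Lower Bound).** *Let $\epsilon>0$ and $n\ge(2d)^{10k}\omega^2$. Every $\epsilon$-LDP protocol, with any number of rounds, satisfies*

$$\mathrm{Err}_k+n\ \ge\ \frac{n\,d^k}{C_k}\left(\kappa\log^{2k}\min(m,n)+\frac1{(1+\epsilon)^k}\right).$$

Fix $k$, and suppose that $n$ meets the conditions of Theorems 8 and 9. If $n\ge m^{\Omega(1)}$, the order of $\mathrm{Err}_k+n$ is optimal for RH when $\epsilon\ge1$ and for TH when $\epsilon\le1$. For larger domains and $\epsilon\le1$, truncated RH is optimal in the same sense whenever the first term of its bound dominates.

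### 5.4 Performance Comparison

Table 1 compares the bounds at three budgets. The TH row is optimal among one-round protocols.

| | $\epsilon=1$ | $\epsilon=k\ln L$ | $\epsilon=2k\ln L$ |
|---|---|---|---|
| HIO, bound (1) | $L^{d+k}$ | $L^{d+k}$ | $L^{d+k}$ |
| Factorization [2, 8] | $L^{2k}$ | $L^{2k}/\log L$ | $L^{2k}/\log L$ |
| TH | $L^{2k}$ | $L^k$ | $(L/\log L)^k$ |
| At most two rounds | $\min(L^{2k},\ \log^{2k}n+L^3)$ | $L^k$ | $1$ |

**Table 1: Bounds on the error per user, for fixed $d,k$, growing $L$, and $n\ge(dL)^{2k+7}$**

## 6 EXTENSIONS AND DISCUSSION

**Unknown query width.** HIO does not need to know $k$ in advance, and TH can also do without it. Merge the view lists for $k=1,\dots,d$, scaling the probabilities of the $k$th list by $2^{-k}$. By Proposition 2, the bound of Theorem 3 then holds for all $k$ at once, with $32^k$ in place of $16^k$.

**Limitations.** The one-round bounds differ by $2^{O(k)}$, and the two-round bounds are meant for fixed $k$. For one round and $\epsilon\le1$, Theorem 3 has the same order as the factorization mechanism, which Theorem 4 shows is unavoidable. The gains in order require a larger budget or a second round, and RH contacts every user twice. We have not optimized the constants or the thresholds on $n$, and we report no experiments. The interactive error is only partly determined when $m$ is superpolynomial in $n$.

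## 7 RELATED WORK

**Range queries under LDP.** Cormode, Kulkarni and Srivastava [5] analyze hierarchies and wavelets, mainly in one dimension. They express the variance per user as $O(\kappa L^2)$, which counts the privacy noise. Theorem 4 shows that no one-round protocol attains this in the worst case once $e^\epsilon\gg L$, for large $n$ and $\epsilon\le c_0L$. Later systems use grids [23] or adapt the hierarchy to the data [6]. To our knowledge, they do not come with matching worst-case bounds.

**Factorization and lower bounds.** Edmonds et al. [8] characterize one-round linear queries up to logarithmic factors, for small $\epsilon$ and maximum error. Lebeda et al. [11] give optimal factorizations for marginal and product queries in the central model. Liu, Chang and Hu [12] prove the rate $\log^2(n\epsilon^2)/(n\epsilon^2)$ for distribution functions with smooth densities, allowing interaction, when $\epsilon\le1$. Their lower bound is the counterpart of Theorem 9 for $d=k=1$ and $\epsilon\le1$. Aamand et al. [1] separate adaptive from non-adaptive protocols for one quantile at small $\epsilon$. We know of no earlier tight bounds for multi-dimensional ranges at large $\epsilon$.

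**Sources of our techniques.** Dwork et al. [7] use private partitions to shrink the domain for rectangle queries in the central model. Theorem 8(iii) carries their idea to LDP. Our lower bounds use the van Trees inequality [9] in the manner of Barnes, Chen and Özgür [3], and they average over a hidden query as in [8]. Placing data along the hidden path echoes the one-way communication bound for greater-than [14]. The signs along the path are those of Petermichl's dyadic shift [17].

Proposition 5 is proved by the Bellman function method [15]. The convexity it uses also underlies the tensorization of Latała and Oleszkiewicz [10]. Related multi-parameter square function estimates appear in [18, 19].

## 8 CONCLUSIONS

For fixed $k$ and sufficiently many users, the optimal one-round error of MDA queries falls exponentially in the budget only until $\epsilon\approx k\ln\log m$. The remaining error comes from data that cluster where the encoder does not expect them. A round of one-dimensional rank estimation removes this obstacle. Under the conditions of Section 5.3, further rounds do not improve the order of $\mathrm{Err}_k+n$.

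## A PROOFS OF THE UPPER BOUNDS

**Proof of Proposition 2:**
The view and the hash function are independent of $x_u$. Given them, the probabilities of the values of $Y_u$ differ by a factor of at most $e^\epsilon$. This proves privacy.

Fix a user $u$ and a view $v$, and let $c^*=v(x_u)$. Note that

$$\alpha-\frac1g=\frac{(g-1)(e^\epsilon-1)}{g(e^\epsilon+g-1)}.$$

For $c\ne c^*$ and $c'\ne c$, the value $H_u(c)$ is uniform and independent of $(Y_u,H_u(c'))$. Hence $\mathbf EZ_{u,c}=0$ and $\mathbf EZ_{u,c}Z_{u,c'}=0$. With $s=(g-1)e^{-\epsilon}\in[\frac12,2]$, we also get $\mathbf EZ_{u,c}^2=\kappa(1+s)^2/s\le4.5\kappa$.

For the user's own cell, $\mathbf EZ_{u,c^*}=1$ and

$$\mathbf EZ_{u,c^*}^2=1+\frac{\kappa g^2}{g-1}\le1+4e^\epsilon\kappa\le5+8\kappa,$$

because $e^\epsilon\kappa\le1+2\kappa$. Averaging over the view gives $\mathbf EX_u=\mathbf 1_B(x_u)$ and $\mathbf EX_u^2\le\Gamma(x_u)$. The users are independent, so their variances add. □

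**Proof of Theorem 3:**
By Proposition 2, it suffices to find coefficients with $\Gamma\le29\cdot16^kV$.

Suppose first that $z\le m$. Any interval is a disjoint union of at most $2b$ cells from each level. So $B$ is a disjoint union of at most $(2bL)^k$ cells of views on $S$, and we give each of them coefficient $1$. A point lies in at most one of these cells. Therefore

$$\Gamma\le\binom dkh^k\big(8\kappa(2bL)^k+5\big)\le\binom dkh^k\big(24\,\omega\,(2b/z)^k+5\big).$$

- If $z<2$, then $b=2$ and $h=L$. Since $\ln(1+z)\le z$, we get $\Gamma\le29\,\omega\binom dk(4L/z)^k\le29\cdot4^kV$.
- If $2\le z\le m$, then $b\le z$ and $\ln(1+z)\le2\log z\le4\log b$. Thus $h\le2L/\log b\le8L/\ln(1+z)$, and $\Gamma\le29\cdot16^kV$.

Now suppose that $z>m$. Then $r\ge k$ and $m^r\le e^\epsilon$. By (2) and $\binom rk\ge(r/k)^k$, we have $\Gamma\le29\,\omega\binom dk(k/r)^k$. The assumption $\epsilon\le dL$ gives $r\ge\epsilon/(2L)$, and $\ln(1+z)\le2\ln z\le2\epsilon/k$. So $k/r\le4L/\ln(1+z)$, and $\Gamma\le29\cdot4^kV$. □

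**Proof of Lemma 7:**
Since $\epsilon_1\le\frac12$, round 1 has $g=2$ and $|Z_{u,c}|=\coth(\epsilon_1/2)\le3/\epsilon_1$. Each $\hat F_i(x)$ is thus an unbiased average of $n$ independent terms bounded by $3dL/\epsilon_1$. Hoeffding's inequality and a union bound give

$$\Pr[\beta>s]\le2dm\exp\big(-ns^2\epsilon_1^2/(18d^2L^2)\big).$$

Integrating this tail proves the first claim.

Because $F_i$ is monotone with values in $[0,1]$, we have $|\tilde F_i-F_i|\le\beta$. The average law of $\zeta_{u,i}$ spreads the mass $F_i(x+1)-F_i(x)$ evenly over the block $[G_i(x),G_i(x+1))$. Compare it with the distribution that spreads $\tilde F_i(x+1)-\tilde F_i(x)$ over the same block.

The block has more than $m(\tilde F_i(x+1)-\tilde F_i(x))$ points. So the second distribution gives each point mass at most $1/m$, and gives $I$ mass at most $2^{1-j}$. The two distribution functions differ by at most $\beta$ at the ends of the blocks, and hence everywhere by linear interpolation. Their masses on $I$ therefore differ by at most $2\beta$. □

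**Proof of Theorem 8:**
i) Round 1 is $\epsilon_1$-LDP. For any first-round transcript, round 2 applies an $\epsilon_2$-LDP encoder to a random function of $x_u$, and so is $\epsilon_2$-LDP. The likelihood ratios multiply.

ii) Given round 1 and the ranks, Proposition 2 shows that $\hat q$ is unbiased for $q$. It remains to bound the average of $\Gamma(\zeta_u)$ over users, ranks and round 1. As $\epsilon_2=\epsilon-\frac12\ge\frac12$, the value of $\kappa$ at $\epsilon_2$ is at most $Ce^{-\epsilon}$.

Split each of the $k$ constrained sides of $B'$ into dyadic intervals, using at most two from each level $1,\dots,L+1$. Their products split $B'$ into at most $(2L+2)^k$ cells. Let $A_j$ be the union of the cells whose largest level is $j$. Every point of $A_j$ has some coordinate in one of at most $2k$ intervals of level $j$. So Lemma 7 gives

$$\mathrm{mass}(A_j)\le4k(2^{-j}+\beta).$$

*Levels $j\le j_0$.* Represent $A_j$ by the coarse views of level $j$, each of which has $2^{jr_j}\le e^{\epsilon/2}$ cells. By (2), their average contribution is at most

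$$C_k\,j^2\,\frac{\binom dk}{\binom{r_j}k}\big(e^{-\epsilon/2}+2^{-j}+\beta\big).$$

The ratio of binomials is at most $d^k$. It is also at most $C_k(1+(dj/\epsilon)^k)$, since $r_j\ge\min(d,\epsilon/(4j))$. Use the second bound for the term $2^{-j}$ and the first for the other two terms. Since $j_0\le\min(\epsilon,L+1)$, the sum over $j\le j_0$ is at most

$$C_k\big(d^k\epsilon^3e^{-\epsilon/2}+1+(d/\epsilon)^k+\beta d^kL^3\big).$$

Here $\epsilon^3e^{-\epsilon/2}\le C_k\epsilon^{-k}$.

*Levels $j_0<j\le L+1$.* Give each cell of $A_j$ coefficient $1$ in its own fine view. That view has

$$1/p_v\le3d^k\min\{(L+1)^k,(j(j+1))^k\}.$$

The terms of $\Gamma$ that contain $\kappa$ thus total at most $C_kd^kL^{2k}e^{-\epsilon}$. Every such level has $j>\epsilon/(2k)$. So the other terms total, on average, at most

$$C_kd^k\Big(\sum_{j>\epsilon/(2k)}j^{2k}2^{-j}+\beta L^{k+1}\Big)\le C_kd^k\big(\epsilon^{-k}+\beta L^{k+1}\big).$$

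Finally, $\ln(2dm)\le2dL$, so Lemma 7 gives $\mathbf E\beta\le C(dL)^{3/2}/\sqrt n\le C(dL)^{-k-2}$. All terms containing $\beta$ therefore have expectation at most $C_k$.

iii) Condition on round 1 and the ranks. By Theorem 3 and $\ln(1+1/\ell)\ge1/(2\ell)$, the variance is at most $C_kn\Delta^2d^k\ell^{2k}/\epsilon^2$. Note that $\ell\le2\log\min(m,n)$.

The bias is at most $\Delta N$ in absolute value, where $N$ counts the users whose rank lies in $B'$ but in no grid cell contained in $B'$. If $\ell=L+1$, then $N=0$. Otherwise $2^{-\ell}\le1/n$, and each such rank has a coordinate in one of at most $2k$ intervals of level $\ell$. Given round 1, $N$ is then a sum of independent indicators with mean at most $4k(1+n\beta)$. Hence

$$\mathbf EN^2\le C_k(1+n^2\mathbf E\beta^2)\le C_k\,n\,d^2L^2\log(dm)/\epsilon^2.\qquad\square$$

## B PROOFS OF THE LOWER BOUNDS

### B.1 Haar Coefficients

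**Proof of Proposition 5:**
Put $\gamma=1-\eta$ and $\Phi(a,b)=a^2b^{-\gamma}$, so that $\rho=(1-\gamma)/(1+\gamma)$. We first show that, for $b>|b'|$,

$$\tfrac12\big[\Phi(a+a',b+b')+\Phi(a-a',b-b')\big]\ge\Phi(a,b)+\rho\,\Phi(a',b).\tag{5}$$

Let $\psi(s)=\Phi(a+sa',b+sb')$ and $y=(a+sa')b'/(b+sb')$. Then

$$\psi''(s)=(b+sb')^{-\gamma}\big(2a'^2-4\gamma a'y+\gamma(\gamma+1)y^2\big)\ge2\rho\,a'^2(b+sb')^{-\gamma},$$

since the quadratic is smallest at $y=2a'/(\gamma+1)$. By Taylor's formula, and Jensen's inequality for the density $1-|s|$,

$$\frac{\psi(1)+\psi(-1)}2-\psi(0)=\frac12\int_{-1}^1(1-|s|)\psi''(s)\,ds\ge\rho\,a'^2b^{-\gamma}.$$

This is (5).

Let $d=1$. The averages of $(\varphi,f)$ on the two halves of a dyadic interval $I$ are $(\varphi_I\pm D_I\varphi,\ f_I\pm D_If)$. Apply (5), multiply by $U(I)$, and sum over $I$. The sum telescopes to

$$U(\Phi(\varphi,f))\ge\Phi(U(\varphi),U(f))+\rho\sum_IU(I)\,\Phi(D_I\varphi,f_I).$$

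This is the claim, with the first term on the right corresponding to $R=*$.

For $d>1$, apply the one-dimensional case to the last coordinate with the others fixed. For each $R_d$, this produces a pair of functions $(D_{R_d}\varphi,f_{R_d})$ of the other coordinates, the second of which is positive. Average over those coordinates and apply the induction hypothesis to each pair. Both $D_R$ and averaging over $R$ factor over the coordinates, so the claim follows. □

**Proof of Corollary 6:**
We have $\max(\tau,f_R)\ge\tau^\eta f_R^{1-\eta}$, $\rho\ge\eta/2$ and $U(f^{1+\eta})\le e^{\eta\epsilon}$. Put $y=(e^\epsilon/\tau)^{1/k}$. Proposition 5 with $\varphi=f$ bounds the left side of (3) by $(2y^\eta/\eta)^k$. If $y\le e$, take $\eta=1$ and use $y\le e\ln(1+y)$. Otherwise take $\eta=1/\ln y$.

For (4), Proposition 5 with $\eta=1$ bounds the sum by $U(f^2)-1$. Expanding $U((e^\epsilon-f)(f-e^{-\epsilon}))\ge0$ gives $U(f^2)-1\le e^\epsilon+e^{-\epsilon}-2=1/\kappa$. □

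### B.2 Information in a Transcript

We bound the average error over random tables and queries that do not depend on the public coins. We may therefore fix those coins, together with any coins of the estimator.

The probability of a transcript $y$ is a product of one factor for each user. After discarding impossible transcripts and normalizing the factors, we can write

$$\Pr[y\mid x_1,\dots,x_n]=\lambda(y)\prod_uf_{u,y}(x_u),\qquad U(f_{u,y})=1.$$

Here $\lambda$ is the law of the transcript on uniform data. By Definition 1, each $f_{u,y}$ is admissible.

If the $x_u$ are drawn independently from $P$, the transcript has law $p(y)=\lambda(y)\prod_uP(f_{u,y})$. For a signed measure $\sigma$ of total mass zero, define

$$\mathcal I(P,\sigma)=\sum_u\mathbf E_{y\sim p}\left(\frac{\sigma(f_{u,y})}{P(f_{u,y})}\right)^2.$$

The following form of the van Trees inequality is standard [3, 9]. We include the proof.

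**Lemma 10.** *Let $P_\theta=P_0+\sum_a\theta_a\sigma_a$ be a probability distribution for every $\theta\in[-1,1]^N$. Draw the $\theta_a$ independently with density $\cos^2(\pi\theta_a/2)$, and then draw the $x_u$ independently from $P_\theta$. For $\sigma=\sum_a\xi_a\sigma_a$ with $\xi\neq0$, and any estimate $\hat q$ of the COUNT query with box $B$,*

$$2\,\mathbf E(\hat q-q)^2+\frac n2\ \ge\ \frac{n^2\sigma(B)^2}{\mathbf E_\theta\,\mathcal I(P_\theta,\sigma)+\pi^2\|\xi\|_2^2}.$$

**Proof of Lemma 10:**
Let $\Psi$ be the derivative in direction $\xi$ of the logarithm of the joint density of $(\theta,y)$. The prior vanishes on the boundary, so integration by parts gives $\mathbf E[(\hat q-nP_\theta(B))\Psi]=n\sigma(B)$.

The variable $\Psi$ is the sum of a prior term, whose second moment is $\pi^2\|\xi\|_2^2$, and the $n$ terms $\sigma(f_{u,y})/P_\theta(f_{u,y})$. Given $\theta$, these $n$ terms have mean zero and are pairwise orthogonal. Indeed, each of the relevant expectations is the integral of $\sum_y\Pr[y\mid x_1,\dots,x_n]=1$ against a product measure with at least one factor $\sigma$. Hence $\mathbf E\Psi^2$ is the denominator in the lemma.

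By Cauchy–Schwarz, $\mathbf E(\hat q-nP_\theta(B))^2$ is at least the right side. It is at most the left side, because $\mathbf E(q-nP_\theta(B))^2\le n/4$. □

### B.3 The Hard Queries

Take $t\in[2m]$, written with $L+1$ bits, and define $J(t)=\{x\in[m]:x<\lceil t/2\rceil\}$. For $1\le j\le L$, let $I_j(t)$ be the dyadic interval of those $x\in[m]$ whose first $j-1$ bits agree with $t$. Let $s_j(t)=1$ if bits $j$ and $j+1$ of $t$ differ, and $s_j(t)=-1$ otherwise.

Choose a uniformly random set $S$ of $k$ dimensions, and independent uniform $t_i\in[2m]$ for $i\in S$. The query box $B$ restricts each dimension $i\in S$ to $J(t_i)$.

Fix a depth $1\le\ell\le L$. For $\mathbf j\in\{1,\dots,\ell\}^S$, let $R_{\mathbf j}$ be the Haar box with sides $I_{j_i}(t_i)$ for $i\in S$ and $*$ elsewhere. Let $s_{\mathbf j}=\prod_{i\in S}s_{j_i}(t_i)$. Define two measures by

$$\nu(f)=\ell^{-k}\sum_{\mathbf j}f_{R_{\mathbf j}},\qquad\mu(f)=\ell^{-k}\sum_{\mathbf j}s_{\mathbf j}D_{R_{\mathbf j}}f.$$

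Then $\nu$ is a probability distribution, $\mu$ has total mass zero, and $|\mu|\le\nu$ pointwise. Let $\mathcal R_\ell$ be the set of Haar boxes of order $k$ whose intervals all have at least $m2^{1-\ell}$ points.

**Lemma 11.** *i) $\mathbf E_{S,t}\,\mu(B)\ge8^{-k}$. ii) For any fixed real numbers $(a_R)$,*

$$\mathbf E_{S,t}\Big(\sum_{\mathbf j}s_{\mathbf j}a_{R_{\mathbf j}}\Big)^2=\mathbf E_{S,t}\sum_{\mathbf j}a_{R_{\mathbf j}}^2=\binom dk^{-1}\sum_{R\in\mathcal R_\ell}U(R)\,a_R^2.$$

**Proof of Lemma 11:**
i) Given $S$, the value $\mu(B)$ is a product of $k$ independent factors. So it suffices to show that $\mathbf E[s_jD_{I_j}\mathbf 1_J]\ge\frac18$ in one dimension.

Fix the first $j-1$ bits of $t$, and let $N=|I_j|$. The remaining bits form a uniform integer $t'\in[2N]$. The set $J$ contains the first $a=\lceil t'/2\rceil$ points of $I_j$, so $D_{I_j}\mathbf 1_J=\min(a,N-a)/N$. The sign $s_j$ is positive exactly on the two middle quarters of $[2N]$.

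If $N\ge4$, moving $t'$ by $N/2$ from an outer quarter into the adjacent middle quarter raises $D_{I_j}\mathbf 1_J$ by exactly $\frac14$. The expectation is then $\frac18$. If $N=2$, the four values are $0,\frac12,\frac12,0$, and the expectation is $\frac14$.

ii) Let $\mathbf j\ne\mathbf j'$, say with $j_i>j_i'$. Flipping bit $j_i+1$ of $t_i$ negates $s_{\mathbf j}$ and leaves $s_{\mathbf j'}$, $R_{\mathbf j}$ and $R_{\mathbf j'}$ unchanged. So the cross terms have mean zero. Each $R\in\mathcal R_\ell$ occurs among the $R_{\mathbf j}$ with probability $U(R)/\binom dk$. □

### B.4 Completing the Proofs

**Proof of Theorem 4:**
Take $\ell=L$ and $\tau=L^k$. For each $(S,t)$, consider the one-parameter family

$$P_\theta=\tfrac12U+\tfrac12\nu+\tfrac\theta4\mu,\qquad-1\le\theta\le1.$$

It satisfies $P_\theta\ge\frac14(U+\nu)$. In a one-round protocol, $f_{u,y}$ depends only on the message of user $u$. The law of that message under $P_\theta$ has density $P_\theta(f_{u,y})$ with respect to its law under $\lambda$. Therefore

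$$\mathcal I(P_\theta,\mu/4)\le\frac14\sum_u\mathbf E_{y\sim\lambda}\frac{\mu(f_{u,y})^2}{1+\nu(f_{u,y})}.\tag{6}$$

This is the only step that uses the restriction to one round. Since $\lambda$ does not depend on $(S,t)$, we can average over $(S,t)$ for each fixed admissible $f$. We claim that

$$\mathbf E_{S,t}\frac{\mu(f)^2}{1+\nu(f)}\le\frac{(2e)^k}V.\tag{7}$$

Suppose $\epsilon\ge1$. Write $\tau\mu(f)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the terms with $f_{R_{\mathbf j}}\le\tau$. Two applications of Cauchy–Schwarz give

$$\frac{\mu(f)^2}{1+\nu(f)}\le\frac{\Sigma_1^2}{\tau^2}+\frac{\Sigma_2^2}{\tau\sum_{\mathbf j}f_{R_{\mathbf j}}}\le\frac{\Sigma_1^2}{\tau^2}+\frac1\tau\sum_{\mathbf j:\,f_{R_{\mathbf j}}>\tau}\frac{(D_{R_{\mathbf j}}f)^2}{f_{R_{\mathbf j}}}.$$

Whether $f_R\le\tau$ depends only on $R$, so Lemma 11(ii) applies to both terms. By (3), the expectation is at most

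$$\frac1{\binom dk\tau}\sum_{\mathrm{ord}(R)=k}U(R)\frac{(D_Rf)^2}{\max(\tau,f_R)}\le\frac{(2e\ln(1+z))^k}{\binom dkL^k}=\frac{(2e)^k}V.$$

Suppose $\epsilon<1$. Drop $\nu(f)$ from the denominator, and use Lemma 11(ii), inequality (4) and $1/\kappa\le2\epsilon^2$. This bounds the left side of (7) by $2\epsilon^2/\big(\binom dkL^{2k}\big)$. Since $\ln(1+z)\ge1/(2L)$, that is at most $2^{k+1}/V\le(2e)^k/V$. So (7) holds in both cases.

Now apply Lemma 10 with $\sigma=\mu/4$ and average over $(S,t)$, using $\mathbf E[X^2/Y]\ge(\mathbf EX)^2/\mathbf EY$. By (6), (7) and Lemma 11(i),

$$2\,\mathrm{Err}_k+\frac n2\ge\frac{64^{-k}n^2}{4n(2e)^k/V+16\pi^2}.$$

This proves the first statement.

For $k=1$, we have $V\ge\omega dL/(1+\epsilon)\ge dL/(2\epsilon)$. If $c_0$ is small enough and $n_0$ is large enough, the first statement therefore gives $\mathrm{Err}_1\ge n$. Then $\mathrm{Err}_k\ge\mathrm{Err}_1\ge n$, so $2\,\mathrm{Err}_k\ge\mathrm{Err}_k+n$. This proves the second statement after enlarging $C$. □

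**Proof of Theorem 9:**
We now use a prior that does not depend on $(S,t)$. Every point lies in $K=\binom dk\ell^k$ boxes of $\mathcal R_\ell$. Let $\sigma_R$ have density $\chi_R/(2K)$ with respect to $U$, and put

$$P_\theta=U+\sum_{R\in\mathcal R_\ell}\theta_R\sigma_R\ \ge\ \tfrac12U.$$

We have $\mu=\sum_R\xi_R\sigma_R$, where $\xi_{R_{\mathbf j}}=2\binom dks_{\mathbf j}/U(R_{\mathbf j})$ and all other $\xi_R$ vanish. Since $U(R_{\mathbf j})\ge2^{-k(\ell-1)}$, it follows that $\|\xi\|_2^2\le\binom dk^2\ell^k4^{k\ell}$.

Let $W$ be an upper bound on $\sum_{R\in\mathcal R_\ell}U(R)(D_Rf)^2$ over all admissible $f$, and put $\Lambda=\binom dk\ell^{2k}/W$. The law of $(\theta,y)$ is independent of $(S,t)$, and $P_\theta(f_{u,y})\ge\frac12$. So Lemma 11(ii) gives $\mathbf E_{S,t}\mathbf E_\theta\,\mathcal I(P_\theta,\mu)\le4n/\Lambda$.

Also $\Lambda\|\xi\|_2^2\le d^{3k}2^{5k\ell}/W$, because $\ell\le2^\ell$. Averaging Lemma 10 as before, with $\sigma=\mu$, yields

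$$2\,\mathrm{Err}_k+\frac n2\ge\frac{64^{-k}\,n\Lambda}{4+\pi^2}\qquad\text{whenever }n\ge d^{3k}2^{5k\ell}/W.\tag{8}$$

We use (8) with two choices of depth.

- Take $\ell=\min(L,\lfloor(\log n)/(10k)\rfloor)$ and $W=1/\kappa$, as (4) allows. The assumption on $n$ gives $\ell\ge1$, $2^{5k\ell}\le\sqrt n$ and $d^{3k}\kappa\le\sqrt n$, so (8) applies. Since $\ell\ge\log\min(m,n)/(20k)$, this gives the first term of the theorem.
- Take $\ell=1$. Every box in $\mathcal R_1$ has $f_R=1$, so (3) with $\tau=1$ allows $W=(2e(1+\epsilon))^k\ge1$. Again (8) applies, and it gives the second term.

Averaging the two bounds and using $\binom dk\ge(d/k)^k$ completes the proof. □
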